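# Justifying Hypertrees by Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiply sectioned Bayesian networks (MSBNs) are recommended for agents from independent vendors because the subnets are said to stay private. Can agents in fact obtain exact beliefs while no coalition learns more than its own tables and beliefs imply? Does the hypertree play any part in this?

We answer both questions for agents who follow the protocol, have public subdomains, and hold strictly positive tables drawn from finite sets. If any $t\ge n/2$ of the $n$ agents may collude, perfectly private inference is possible if and only if the subdomains admit a junction tree and no such coalition disconnects two other agents who share a variable. For an arbitrary family of coalitions, on a complete network and with unrestricted finite state spaces, we give an exact criterion in terms of the irreducible parts of the domain. When the criterion holds, key agreement gives computational privacy on every connected network. When it fails, computationally private inference is equivalent to oblivious transfer.

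(**Keywords:** belief network, junction tree, agent organization, collusion, private computation)

## 1 Introduction

Suppose that several vendors each supply an agent to monitor one component of a plant. Each agent needs the posterior distribution of its own variables, given the knowledge and observations of all agents. No vendor wants to disclose more than this requires. Some disclosure is unavoidable, since a posterior is itself informative. Can the disclosure be limited to that? What if some agents pool what they have seen? Does the answer depend on how the domain is sectioned, or on who may talk to whom?

Xiang and Lesser [22] derive the hypertree organization of MSBNs from a commitment to communicate only through beliefs on shared variables. They regard privacy as a side benefit, since subnets are never sent. However, messages may reveal a subnet without containing it. Moreover, their argument for the hypertree does not apply once other kinds of messages are allowed.

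We take privacy as the requirement, leave the messages unrestricted, and ask what structure follows. Throughout, agents follow the protocol, subdomains are public, and tables are strictly positive and drawn from finite sets. On a complete network, general results already give private protocols when no two possible coalitions together include all agents [4, 15]. They do not cover, for example, a plant built by two vendors. Earlier provably private belief propagation relies on cryptographic assumptions [16].

There are three contributions. First, we settle the case where any half of the agents may collude, for every network (Theorem 11). The subdomains must form a hypertree. Yet the links of that hypertree are insufficient as soon as three agents share a variable.

Second, we settle every family of coalitions on the complete network, with state spaces unrestricted (Theorem 16). Whenever the agents split into two possible coalitions, one of them must span each irreducible part of the domain, in a sense defined below.

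Third, we identify what it takes to overcome each obstacle (Theorem 17). Missing links require key agreement, and a violation of the spanning criterion requires oblivious transfer.

Section 2 gives the model. Sections 3 and 4 treat hypertrees, Sections 5 and 6 treat loops, and Section 7 treats cryptographic assumptions.

## 2 Overview of the model

There are $n\ge2$ agents $A_1,\dots,A_n$. Agent $A_i$ has a *subdomain* $N_i$, and $\mathcal N=\bigcup_iN_i$. Each variable has finitely many states, and at least two. The input of $A_i$ is a strictly positive table $\phi_i$ over $N_i$. Its required output is its *belief* $P(N_i)$, the marginal of

$$P\;\propto\;\prod_i\phi_i .$$

In an MSBN, $\phi_i$ is the product of the conditional probability tables assigned to $A_i$. Observed internal variables are set to their values and omitted from $N_i$. Conversely, all positive tables arise in this way, up to constant factors. Take the variables of $\mathcal N$ as uniform roots, and give $A_i$ an internal observed child of $N_i$ with likelihood proportional to $\phi_i$. Every interface is then a d-sepset.

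A *face* is a subset of some subdomain, and $A_i$ *holds* the faces contained in $N_i$. Two variables are *adjacent* if they form a face. A *junction tree*, or hypertree, is a tree on the agents in which the holders of each variable form a subtree. We permit empty separators. The *communication graph* (CG) links every two agents who share a variable.

The actual *network* is a connected graph $G$ on the agents, whose links are private channels. A *collusion structure* $\mathcal Z$ is a nonempty family of sets of agents, closed under subsets. We write $\bar Z$ for the complement of $Z$.

A *menu* for $A_i$ is a finite set of possible tables, such as all positive tables of a given bit length. Subdomains, state spaces and menus are public. A protocol runs for finitely many rounds, with finite messages and finitely many private random choices. It is *exact* if every agent always outputs its belief. The *view* of a coalition $Z$ consists of its members' tables, random choices and received messages. The *data* of $Z$ are the pairs $(\phi_i,P(N_i))$ for $A_i\in Z$.

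**Definition 1** *A protocol is* private against $Z$ *if any two inputs that give $Z$ the same data give it identically distributed views. It* leaks $\delta$ to $Z$ *if two such inputs give views at total variation distance at least $\delta$. For given state spaces, inference is* $\mathcal Z$-private on $G$ *if, for all menus, some exact protocol on $G$ is private against every $Z\in\mathcal Z$.*

This is the usual notion of perfect privacy against passive coalitions [10]. It places no limit on computing power.

## 3 On propagation in a hypertree

Ordinary propagation is not private. Let three agents in a chain share one variable. The middle agent receives the likelihoods of its two neighbors separately, although its data determine only their product. We rearrange propagation so that each agent handles only quantities determined by its own data.

We use the standard interaction expansion [5]. Fix a reference state for each variable, and write $o$ for any configuration of reference states. A *pattern* $(T,z)$ is a nonempty set $T$ of variables with an assignment $z$ of non-reference states to them. Let $1_{T,z}$ be the indicator of $T=z$. These indicators and the constant function form a basis, namely the tensor product of the corresponding bases for single variables. So each positive table $f$ has unique coordinates $f[T,z]$ with

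$$\log f=\text{constant}+\sum_{(T,z)}f[T,z]\,1_{T,z}.$$

Coordinates add when tables are multiplied. They vanish unless $T$ lies within the variables of $f$.

Root a junction tree. Let $S_i$ be the intersection of $N_i$ with its parent's subdomain, empty at the root, and let $U_i=N_i\setminus S_i$. The sets $U_i$ partition $\mathcal N$.

The holders of a nonempty face $T$ form a subtree. Call its top agent the *owner* of $T$. Thus $A_i$ owns $T$ exactly when $T\subseteq N_i$ and $T\not\subseteq S_i$.

*Inward pass.* Process children before parents. For each pattern whose set $T$ it owns, $A_i$ obtains the total

$$c(T,z)=\phi_i[T,z]+\sum_{j\ne i:\;T\subseteq N_j}(\phi_j\sigma_j)[T,z]. \tag{1}$$

It then forms

$$\psi_i=\exp\sum_{(T,z):\;A_i\text{ owns }T}c(T,z)\,1_{T,z},\qquad \sigma_i=\sum_{U_i}\psi_i .$$

Here $\sigma_i$ is a table over $S_i$. Each $A_j$ in the sum in (1) is a descendant of $A_i$, so it has already computed $\sigma_j$.

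*Outward pass.* Process parents before children. Agent $A_i$ receives $P(S_i)$ from its parent and outputs $P(S_i)\psi_i/\sigma_i$. No message is sent if $S_i$ is empty.

**Lemma 2** *For every $i$, we have $\psi_i/\sigma_i=P(U_i\mid S_i)$. Moreover, for configurations $u$ of $U_i$ and $s$ of $S_i$,*

$$\psi_i(u,s)=P(u,s)/P(o,s). \tag{2}$$

Proof: Compare the coordinates of $\prod_j\psi_j$ and $\prod_j\phi_j\sigma_j$. If $T$ is not a face, both are zero. If $A_i$ owns $T$, then $\sigma_i[T,z]=0$, so both equal $c(T,z)$. Hence $P\propto\prod_j\psi_j/\sigma_j$.

Each factor $\psi_j/\sigma_j$ sums to one over $U_j$, and $S_j$ is contained in the union of the sets $U_k$ of proper ancestors of $A_j$. The product is therefore a chain rule factorization, and its factors are the stated conditionals.

Every set owned by $A_i$ meets $U_i$, so $\psi_i(o,s)=1$. Dividing $P(u\mid s)$ by $P(o\mid s)$ gives (2). □

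By (2), the data of $A_i$ determine $\psi_i$ and $\sigma_i$. They therefore determine every total it obtains and every summand it contributes. It remains to hide the individual summands in (1), which we do with pairwise masks as in [7].

**Proposition 3** *Suppose the subdomains admit a junction tree. For all state spaces and menus, there is an exact protocol that uses only CG links and is private against every coalition.*

Proof: As the inputs range over the menus, finitely many real summands occur in (1). They generate an additive group $\Gamma\cong\mathbb Z^d$. Choose $m$ so large that the finitely many possible totals remain distinct in the finite group $\Gamma/m\Gamma$. We compute each total in that group.

Let $Q$ be the set of holders of $T$, with owner $A_i$ and summands $a_j$. Any two members of $Q$ are linked in the CG. Each pair shares a fresh uniform mask $r_{jk}=-r_{kj}$. Each $A_j\in Q$ gives $a_j+\sum_kr_{jk}$ to $A_i$, who adds these values and decodes the total. Lemma 2 shows that the protocol is exact.

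Fix a coalition $Z$. The masks involving its members are uniform. If $A_i\notin Z$, it receives nothing else in this summation. If $A_i\in Z$, it also receives the masked values of $Q\setminus Z$. The masks internal to $Q\setminus Z$ map homomorphically onto the tuples with sum zero. So, given the masks known to $Z$, these values are uniform subject to their sum. That sum is determined by the total, the summands of $Z$ and the masks known to $Z$.

Thus the distribution of what $Z$ sees in each summation depends only on its data. For a fixed input, different summations are independent. Finally, each outward message is a marginal of its recipient's belief. □

The protocol can be run without listing the menus. Suppose the tables have integer entries between $1$ and $2^b$, and let $W$ be $2^{nb}$ times the number of configurations of $\mathcal N$. By (2) and inclusion–exclusion, $\exp c(T,z)$ is a fraction with numerator and denominator at most $H=W^{2^{|T|}}$. The exponential of each summand is a ratio of products of positive integers at most $W$.

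We can therefore multiply, with multiplicative masks, modulo a public prime between $2H^2$ and $4H^2$, and decode by rational reconstruction. The communication is then polynomial in $n$, $b$ and the table sizes.

## 4 On links between agents

Proposition 3 uses CG links outside the hypertree, which an MSBN forbids. We show that such links are needed. The tool is the standard splicing argument for two-party protocols, as used in [10].

**Lemma 4** *Let the tables of a set $X$ of agents depend only on a bit $x$, and all other tables only on a bit $y$. Suppose some agent's belief at $(x,y)=(1,1)$ differs from its beliefs at both $(1,0)$ and $(0,1)$. In an exact protocol, no transcript of the messages between $X$ and $\bar X$ is possible at both $(1,0)$ and $(0,1)$.*

Proof: Suppose two such runs have the same transcript. Run the protocol at $(1,1)$, giving $X$ its random choices from the first run and $\bar X$ its choices from the second. By induction on rounds, each side sees exactly what it saw in its original run. The agent in question then outputs a wrong belief. □

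**Definition 5** *The* link condition *holds if, for every $Z\in\mathcal Z$, any two agents outside $Z$ who share a variable are joined by a path in $G-Z$.*

**Theorem 6** *Fix any state spaces. If the link condition fails, there are menus on which every exact protocol leaks $1$ to some $Z\in\mathcal Z$. If it holds and the subdomains admit a junction tree, inference is $\mathcal Z$-private on $G$.*

Proof: [Necessity] Let $A_j$ and $A_k$ share $v$ and lie in different components of $G-Z$. Let $X$ be the component of $A_j$. When $v\neq o$, set $\phi_j=2^x$ and $\phi_k=2^y$. Let all other entries of all tables be $1$.

Then $P$ depends only on $x+y$, and $P(v)$ determines $x+y$. So $Z$ has the same data at $(1,0)$ and $(0,1)$. Every link leaving $X$ ends in $Z$, so the view of $Z$ determines the transcript between $X$ and $\bar X$. By Lemma 4, the two distributions of this view have disjoint supports.

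[Sufficiency] Run the protocol of Proposition 3, encoding messages as bit strings of fixed length. To send a message from $A_j$ to $A_k$, split it into uniform XOR shares, one for each simple path between them in $G$. Relay each share along its path.

If an endpoint is in $Z$, what $Z$ sees can be generated from the message, which it knew in the original protocol. Otherwise some path avoids $Z$, and the shares seen by $Z$ are uniform and independent of the message. □

**Corollary 7** *Let $G$ be a junction tree of the subdomains. If no variable has three holders, inference on $G$ is private against all coalitions. Otherwise it is not private even against single agents.*

Proof: In the first case $G$ contains the CG. In the second, two holders of some variable are nonadjacent in $G$, and any agent between them separates them. □

The three subnets in the opening example of [22] share the same variables. Their CG is a degenerate loop, which can be cut open without loss of coherence. Corollary 7 shows that, for these subdomains, cutting it open loses privacy.

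## 5 On loops

We turn to subdomains that admit no junction tree. Here additional links do not help.

### 5.1 A loop of three agents

Take the loop studied in [22], with subdomains $\{a,b\}$, $\{a,c\}$ and $\{b,c,d\}$. The variables are binary, and the arcs are $a\to b$, $a\to c$, $b\to d$ and $c\to d$. Let $a$ be uniform and let nothing be observed. The first two agents have secret bits $x$ and $y$, which select their tables:

$$P(b=a\mid a)=\tfrac12+\tfrac x4,\qquad P(c=a\mid a)=\tfrac12+\tfrac y4 .$$

The first agent's belief depends only on $x$, and the second's only on $y$. The third agent must find

$$P(b=c)=\tfrac12+\tfrac{xy}8 .$$

Inference thus computes the AND of two secrets. This is the classical example of a function that two parties cannot compute privately [4, 10].

**Definition 8** *An* AND instance for $Z$ *is a family of inputs indexed by bits $x,y$ such that:*

1. *tables in $Z$ depend only on $x$, and tables in $\bar Z$ only on $y$;*
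2. *beliefs in $Z$ depend only on $(x,xy)$, and beliefs in $\bar Z$ only on $(y,xy)$;*
3. *some agent's belief is a one-to-one function of $xy$.*

**Lemma 9** *On an AND instance for $Z$, every exact protocol on every network leaks $1/2$ to $Z$ or to $\bar Z$.*

Proof: Let $\tau_{xy}$ be the distribution of the transcript between $Z$ and $\bar Z$, which both sides see. By Lemma 4, $\tau_{10}$ and $\tau_{01}$ are at distance $1$. So one of them is at distance at least $1/2$ from $\tau_{00}$. But $Z$ has the same data at $(0,0)$ and $(0,1)$, and $\bar Z$ has the same data at $(0,0)$ and $(1,0)$. □

The lemma also explains our assumption of positive tables. Suppose two agents may each observe that a shared variable is in state $o$, and let the bit $1$ denote the absence of that observation. With all other tables constant, this is an AND instance for any $Z$ containing exactly one of them. So Proposition 3 cannot extend to secret hard evidence on shared variables.

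### 5.2 Arbitrary loops

We use a theorem of Beeri, Fagin, Maier and Yannakakis [2]. A junction tree exists if and only if the adjacency graph of the variables is chordal and each of its cliques is a face.

**Lemma 10** *Suppose the subdomains admit no junction tree. For any state spaces, there is an AND instance for some $Z$ with $|Z|=\lfloor n/2\rfloor$.*

Proof: First let all variables take values $\pm1$. We choose faces $T_1,\dots,T_m$ with $m\ge3$.

If there is a chordless cycle of length at least four, take its edges. Otherwise some clique is not a face. Take a minimal such clique $K$, so that $|K|\ge3$. Choose distinct $u,w\in K$, and take the faces $K\setminus\{u\}$, $K\setminus\{w\}$ and $\{u,w\}$.

Let $\chi_l$ be the product of the variables in $T_l$. In both cases:

- (a) $\prod_l\chi_l=1$;
- (b) no agent holds two of the $T_l$;
- (c) if $2\le|J|\le m-2$, the variables of odd degree in $\prod_{l\in J}\chi_l$ do not form a face.

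For the clique, any two of the faces have union $K$, and (c) is vacuous. For the cycle, a face contains at most two of its vertices, and two only if they are consecutive. An edge set whose odd vertices are the ends of one edge is that edge or its complement, which gives (c).

Reorder the faces so that $T_1$ and $T_2$ have the fewest holders. By (b), each has at most $(n-1)/2$ holders. Hence some $Z$ of size $\lfloor n/2\rfloor$ contains all holders of $T_1$ and no holder of $T_2$.

Give the factor $1+\theta_l\chi_l$ to one holder of $T_l$, where

$$\theta_1=x/2,\qquad\theta_2=y/2,\qquad\theta_3=0,\qquad\theta_l=1/2\quad(l>3).$$

All other tables are $1$. Expand the product and sum out the variables outside $N_i$. A monomial survives only if its variables of odd degree lie in $N_i$. By (a)–(c) and $\theta_3=0$,

$$P(N_i)\propto\begin{cases}1+\theta_l\chi_l&\text{if }A_i\text{ holds }T_l,\ l\ne3,\\ 1+2^{1-m}xy\,\chi_3&\text{if }A_i\text{ holds }T_3,\\ 1&\text{otherwise.}\end{cases}$$

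This is an AND instance for $Z$.

For larger state spaces, divide the states of each variable into two nonempty classes labeled $\pm1$. Let one holder multiply its table by fixed positive weights that give the two classes equal total weight. The labels then have the distribution above. Given the labels, the states are independent with fixed distributions, so Definition 8 still holds. □

Theorem 6 and Lemmas 9 and 10 together give our first characterization.

**Theorem 11** *Fix any state spaces and any connected network $G$. Let $\mathcal Z$ consist of all sets of at most $t$ agents, for an integer $t\ge n/2$. Inference with positive tables is $\mathcal Z$-private on $G$ if and only if the subdomains admit a junction tree and the link condition holds.*

*In particular, inference is private against all coalitions if and only if the subdomains admit a junction tree and $G$ contains the entire CG.*

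For the last statement, apply the link condition to the coalition of all but two agents.

On the complete network, every finite function is privately computable when $t<n/2$ [4]. So inference there tolerates either all coalitions or exactly $\lfloor(n-1)/2\rfloor$ colluders. General functions can have intermediate thresholds [8].

## 6 On arbitrary coalitions

Possible coalitions are often determined by vendors and not by size. A loop is harmless, for instance, if one vendor supplies all its agents and they collude with nobody else. We now determine exactly which loops are harmless.

**Definition 12** *A nonempty set $K\subseteq\mathcal N$ is* irreducible *if, for every face $S$, the set $K\setminus S$ is empty or connected under adjacency. The* facets *of $K$ are the maximal faces contained in $K$. A coalition* spans *$K$ if each facet of $K$ is held by one of its members.*

*The* span condition *holds if, whenever $Z$ and $\bar Z$ both belong to $\mathcal Z$, each irreducible set is spanned by $Z$ or by $\bar Z$.*

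### 6.1 Necessity

Lemma 10 was free to choose the coalition to suit the loop. Now the coalition is given, and the facets on which the two sides differ need not lie on a common chordless cycle. We therefore spread a parity constraint over all of $K$. Parity constructions of this kind go back to Tseitin, and are used for cyclic database schemes in [1]. Here irreducibility ensures that only the intended agents see the result.

**Lemma 13** *If neither $Z$ nor $\bar Z$ spans an irreducible set $K$, then for suitable finite state spaces there is an AND instance for $Z$.*

Proof: Some facet $F_1$ has all its holders in $Z$, and another facet $F_2$ has all its holders in $\bar Z$. There is a third facet $F_3$. Otherwise $K=F_1\cup F_2$, and removing the face $F_1\cap F_2$ would disconnect $K$.

Form a list of *items*, consisting of every adjacent pair in $K$ together with $F_1,F_2,F_3$. If some $F_l$ is itself a pair, it appears as two distinct items. The state of $v\in K$ is a vector of signs $s_{v,g}$, one for each item $g$ containing $v$. Variables outside $K$ are binary and appear in no factor. Define

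$$\chi_v=\prod_{g\ni v}s_{v,g},\qquad\chi_g=\prod_{v\in g}s_{v,g}.$$

Let $I$ be the index set consisting of the variables of $K$ and the items. For each $h\in I$, give the factor $1+\theta_h\chi_h$ to one holder of $h$. Set

$$\theta_{F_1}=x/2,\qquad\theta_{F_2}=y/2,\qquad\theta_{F_3}=0,$$

and set every other $\theta_h$ to $1/2$. Each agent's table is the product of its factors.

Fix $A_i$ and put $F=N_i\cap K$. The set $K\setminus F$ is nonempty, because $K$ has several facets. It is connected, because $K$ is irreducible. Let $D\subseteq I$ consist of the variables of $K\setminus F$ and all items that meet $K\setminus F$.

Expand the product of all factors into terms $\prod_{h\in J}\theta_h\chi_h$ for $J\subseteq I$. The sign $s_{v,g}$ occurs only in $\chi_v$ and $\chi_g$. So a monomial survives summation over $K\setminus F$ exactly when

$$v\in J\iff g\in J\qquad\text{for all }v\in K\setminus F\text{ and all items }g\ni v .$$

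Adjacent pairs are items and $K\setminus F$ is connected, so this says that $J$ contains all of $D$ or none of it. Hence

$$P(N_i)\;\propto\;\Bigl(1+\prod_{h\in D}\theta_h\chi_h\Bigr)\prod_{h\in I\setminus D}(1+\theta_h\chi_h). \tag{3}$$

By maximality of facets, the item $F_l$ lies outside $D$ exactly when $F=F_l$.

Suppose $F\neq F_3$. Then $F_3\in D$, and the first factor of (3) is $1$. The belief depends only on $x$ if $F=F_1$, only on $y$ if $F=F_2$, and is constant otherwise.

Suppose $F=F_3$. Then $F_1,F_2\in D$ and $F_3\notin D$. The second factor of (3) is fixed and positive. The first is $1+2^{-|D|}xy\,\chi$, where $\chi$ is the product of the signs $s_{v,g}$ with $v\in F_3$ and $g\in D$. Since $K$ is connected, some adjacent pair joins $F_3$ to $K\setminus F_3$, so $\chi$ is not constant. The belief is therefore a one-to-one function of $xy$. □

### 6.2 Sufficiency

We cut the domain into irreducible blocks. Part (i) of the next lemma is the known decomposition by separating faces [19, 21]. Part (ii) rests on the classical fact that a log-linear distribution is determined by its marginals [6]. We include the short proofs.

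**Lemma 14** *(i) There is a junction tree of irreducible sets, called* blocks, *such that every separator is a face and every subdomain lies in a block.*

*(ii) If $Z$ spans a block $K$, the beliefs of $Z$ determine $P(K)$.*

Proof: (i) For each nonempty $V\subseteq\mathcal N$, we construct by induction such a tree of subsets of $V$, with every face contained in $V$ lying in a block. If $V$ is irreducible, one block suffices.

Otherwise there is a face $S\subseteq V$ such that $V\setminus S$ splits into nonempty sets $X,Y$ with no adjacency between them. Every face in $V$ lies in $X\cup S$ or in $Y\cup S$. Take the trees for these two smaller sets, choose in each a block containing $S$, and link the two blocks. The new separator is $S$. The two trees share only the variables of $S$, so the result is a junction tree.

(ii) Assign each $\phi_i$ to a block containing $N_i$. In each branch at $K$, summing out the variables outside $K$ leaves a positive table on that branch's separator. Hence $\log P(K)$ is a sum of functions on facets of $K$.

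If two inputs give $Z$ the same beliefs, their distributions $P$ and $P'$ agree on every facet of $K$. Therefore

$$\sum_K\bigl(P(K)-P'(K)\bigr)\bigl(\log P(K)-\log P'(K)\bigr)=0 .$$

Each term is nonnegative, and is zero only where $P(K)=P'(K)$. □

Imagine a helper agent for each block. With the helpers added, the system has a junction tree and Proposition 3 applies. The real agents then simulate each helper, following the player simulation idea of Hirt and Maurer [15].

A helper cannot in general be hidden from every coalition. By Lemma 14, however, it need only be hidden from coalitions that do not span its block, since the others already know its belief. The span condition makes this possible. The details are in the Appendix.

**Proposition 15** *If the span condition holds, then for all state spaces inference is $\mathcal Z$-private on the complete network.*

Lemmas 9 and 13 and Proposition 15 give our second characterization.

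**Theorem 16** *For any subdomains and any collusion structure $\mathcal Z$, inference with positive tables is $\mathcal Z$-private on the complete network for all finite state spaces if and only if the span condition holds. If it fails, there are state spaces and menus on which every exact protocol leaks $1/2$ to some $Z\in\mathcal Z$.*

The proof of Proposition 15 uses the span condition only for the blocks of one decomposition, so only those need be checked. For two vendors, each able to pool the views of its own agents, the rule is that every block must be spanned by one vendor.

## 7 On cryptographic assumptions

When perfect privacy is impossible, the agents may rely on limits to computing power. Fix the system and the menus, and give the protocol a security parameter. For *computational* privacy, the protocol runs in polynomial time and may err with negligible probability. The two views in Definition 1 need only be computationally indistinguishable.

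Two standard primitives are relevant. In *key agreement*, two parties obtain a common bit that is hidden from an eavesdropper. In *oblivious transfer*, a receiver obtains one of a sender's two bits, without learning the other or revealing its choice. Both are taken against passive parties. Oblivious transfer implies key agreement, and there is no black-box construction in the other direction [12]. The following theorem is proved in the Appendix.

**Theorem 17** *Fix the subdomains, a connected network $G$ and a collusion structure $\mathcal Z$. Consider the statement that inference with positive tables is computationally $\mathcal Z$-private on $G$ for all finite state spaces.*

1. *If the span condition holds, the statement follows from the existence of key agreement. If in addition the link condition fails, the two are equivalent.*
2. *If the span condition fails, the statement is equivalent to the existence of oblivious transfer.*

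When all coalitions are possible, Theorems 11 and 16 show that the span condition is equivalent to the existence of a junction tree. Every system then falls into one of three cases:

| Subdomains | Connected network | Private inference |
|---|---|---|
| admit a junction tree | contains the CG | possible unconditionally |
| admit a junction tree | omits a CG link | equivalent to key agreement |
| admit no junction tree | any | equivalent to oblivious transfer |

## 8 Conclusion

For passive agents with positive tables, privacy against any half of the agents forces the subdomains to form a hypertree, whatever messages are used. It does not justify confining communication to that hypertree. Perfect privacy against all coalitions needs every CG link. For other collusion structures on the complete network, the span condition says exactly which loops can be tolerated for all state spaces.

These results can be compared with related work. Xiang and Srinivasan [23] protect the structure of a system while its hypertree is being built. We take the subdomains as public and protect the tables during inference. Kearns, Tan and Wortman [16] make belief propagation private by cryptographic means. Their parties learn only the marginal of a single variable, whereas Lemma 2 depends on each agent being entitled to its belief over a whole subdomain. CCBNet [18] shares probability tables multiplicatively and assumes that parties do not collude. None of these works characterizes the domains that permit unconditional privacy.

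The general feasibility theorems [4, 15, 20] determine when *all* functions can be computed privately. Theorems 11 and 16 locate the boundary for inference beyond that range. Our lower bounds use the partition method of Chor and Kushilevitz [10]. Partition arguments do not characterize private computation in general [9], but Theorem 16 shows that they do for inference over all state spaces on the complete network. Separation conditions like the link condition are known for sums and other functions [3, 14]. For inference on a hypertree, only pairs of agents who share a variable matter.

Two questions remain. Lemma 13 uses large state spaces, and we do not know whether Theorem 16 holds when all variables are binary, as Theorem 11 does. We also have not classified perfect privacy on incomplete networks when the span and link conditions hold but no junction tree exists.

## Appendix: Proofs

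### Proof of Proposition 15

We use the following theorem of Hirt and Maurer [15]. Suppose no two members of a collusion structure together contain all agents. Then every function with finite inputs, and a separate output for each agent, has an exact protocol on the complete network that is perfectly private against each member of the structure.

[Helpers] Take the tree of Lemma 14. For each block $K$, add a helper with subdomain $K$ and constant table $1$. Attach each real agent as a leaf to a helper whose block contains its subdomain. This is a junction tree for the enlarged system, and $P$ is unchanged. Let $\Pi$ be the protocol of Proposition 3 for this system.

Let $\mathcal Z_K$ consist of the members of $\mathcal Z$ that do not span $K$. Here faces and facets still refer to the original subdomains. This family is closed under subsets. If two of its members $Z,Z'$ together contained all real agents, then $\bar Z\subseteq Z'$ would also belong to it, contrary to the span condition. So the theorem of Hirt and Maurer applies to $\mathcal Z_K$.

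[Simulation] Write each helper's program as a sequence of deterministic steps. A step reads a state, messages and random choices, and writes a new state and messages. Encode each such value in a finite abelian group, using $\Gamma/m\Gamma$ itself for the random masks. Represent the value by additive shares, one for each real agent. The real agents run $\Pi$ as follows.

- Messages between real agents are sent directly.
- To send a value to a helper, a real agent distributes a fresh uniform sharing of it.
- To deliver a value from a helper to a real agent, everyone sends that agent their share.
- To make a helper's random choice, each real agent chooses a uniform share.
- To perform a step of the helper for $K$, the agents use a protocol private against $\mathcal Z_K$. Their inputs are their shares of the values read. For each value written, $A_1,\dots,A_{n-1}$ also input fresh uniform shares, and $A_n$ receives the share that completes the value.

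This induces a run of $\Pi$ with the correct distribution, so the resulting protocol is exact. Given that run, the sharings are independent, and each is uniform subject to its value.

[Privacy] Fix $Z\in\mathcal Z$. We may assume that $Z$ omits a real agent, since otherwise its data determine the input. Let $Z^+$ consist of $Z$ and the helpers of the blocks it spans. Call a shared value *exposed* if a member of $Z^+$ reads, writes, sends or receives it. Exposed values are determined by the view of $Z^+$ in $\Pi$.

Condition on the run of $\Pi$ and on all sharings. The protocols for different steps then use independent random choices. If $Z$ does not span $K$, the distribution of its view in a step for $K$ depends only on its own shares, by privacy against $\mathcal Z_K$. If $Z$ spans $K$, that distribution depends only on the inputs of the step, all of which are shares of exposed values. Outside these steps, $Z$ sees only its view in $\Pi$, its own shares, and sharings of exposed values.

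The view of $Z$ can therefore be generated, by a random procedure that does not depend on the input, from:

1. the view of $Z^+$ in $\Pi$;
2. the complete sharings of exposed values;
3. the shares held by $Z$ of all other values.

Given the first item, the second consists of independent uniform sharings of known values. The third is uniform and independent of both, because $Z$ omits an agent. So the distribution of the view of $Z$ is determined by that of the first item.

By Proposition 3, that distribution depends only on the data of $Z^+$. The helpers' tables are constant, and by Lemma 14(ii) the beliefs of the helpers in $Z^+$ are determined by those of $Z$. Hence it depends only on the data of $Z$. □

### Proof of Theorem 17

[Part 1, sufficiency] Take the protocol of Proposition 15. Each pair of agents runs key agreement along a path of $G$, often enough to encrypt all its messages with one-time pads. The ciphertexts follow the same path.

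Fix $Z\in\mathcal Z$. By a hybrid argument, the keys of pairs outside $Z$ can be replaced by independent uniform keys without a noticeable change in the view of $Z$. The ciphertexts of those pairs are then uniform. The key agreement runs do not depend on the inputs, and all other ciphertexts encrypt messages that $Z$ knew in the original protocol. So the view can be generated efficiently from the original view, which depends only on the data of $Z$.

[Part 1, necessity] Use the inputs and the sets $Z,X$ from the necessity proof of Theorem 6. One party simulates $X$ with a uniform bit $x$, and the other simulates $\bar X$ with a uniform bit $y$. Both learn $x+y$. With probability $1/2$ this is $1$, and then $x=1-y$ is a common uniform bit.

Their transcript is computable from the view of $Z$, which has the same data at $(1,0)$ and $(0,1)$. The bit is therefore hidden from an eavesdropper. Repeating independently and taking the first success gives key agreement.

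[Part 2, sufficiency] Oblivious transfer gives computationally private protocols for every finite function, against all passive coalitions, on the complete network [13]. It also gives key agreement [12], which replaces missing links as above.

[Part 2, necessity] Lemma 13 gives an AND instance for some $Z$ with $Z,\bar Z\in\mathcal Z$. Let two parties simulate $Z$ and $\bar Z$, and let a party who learns $xy$ announce it. By Definition 8, this computes AND in such a way that a party with input $0$ cannot distinguish the two inputs of the other party.

Such a protocol is known to imply oblivious transfer [17]. For completeness, here is a reduction. The sender chooses a uniform bit $s$, and runs AND twice with inputs $s$ and $1-s$. The receiver uses independent uniform inputs. They keep the trial only if both outputs are $0$, which has probability $1/2$ for either value of $s$.

In a kept trial, consider the call in which the sender used $0$. The receiver's input in that call is uniform and hidden from the sender. If it is $1$, the receiver learns $s$. If it is $0$, both of the receiver's inputs were $0$, and $s$ is hidden from the receiver. The sender now uses $s$ to mask a message bit. The receiver obtains that bit with probability $1/2$, and the sender cannot tell whether it did. This is Rabin's form of oblivious transfer, which is equivalent to the one-out-of-two form [11]. □
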